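# On the Parameters Excluding Interior KKT Points of the Motzkin-Straus Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric Motzkin-Straus program maximizes $x^\top(A+cI)x$ over the standard simplex, where $A$ is an adjacency matrix. Whether it has a generalized KKT point with a given support depends only on $c$ and on the subgraph $G$ induced by that support. We ask which subsets of the real line occur as the set $E(G)$ of parameters for which no such point exists. We find an arithmetic obstruction, involving the Galois conjugates of the boundary points, and a metric one: $E(G)$ has measure greater than $1/5$ unless $G$ is regular. Our main result is a converse. Every set that satisfies the arithmetic condition, and either contains an interval of length $6$ or has measure greater than $400$, equals $E(G)$ for some connected graph $G$. The constant $400$ cannot be replaced by any number below $4$. In particular, we characterize exactly how interior KKT points can appear and disappear over a bounded range of parameters.

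## 1 Introduction

Motzkin and Straus [11] expressed the clique number of a graph $G$ through the maximum of $x^\top Ax$ on the standard simplex $\Delta_n$, where $A$ is the adjacency matrix of $G$. Their program is the case $c=0$ of
$$\max_{x\in\Delta_n}\ x^\top(A+cI)x. \tag{1}$$
Bomze [3] used $c=\frac12$ to remove spurious solutions, and annealing heuristics for the maximum clique problem let $c$ vary [4].

Beretta, Torcinovich and Pelillo [2] studied the generalized Karush-Kuhn-Tucker (KKT) points of Program (1). Those with support $S$ are the interior KKT points of the same program for the induced subgraph $G[S]$. The possible supports are therefore governed by the *exceptional sets*
$$E(G)=\{c\in\mathbb R:\text{Program (1) has no KKT point with full support}\}.$$
The set $E(G)$ is empty when $G$ is regular and is always bounded [2, Propositions 4 and 8]. For a non-regular graph with an equitable bipartition, it follows from [2, Corollary 2], after averaging over the two classes, that $E(G)$ is a closed interval with integer endpoints. Bounds on the location of $E(G)$ follow from work on clustering [12] and on coexistence in Lotka-Volterra systems [10]. However, the question of *which sets are exceptional sets* does not seem to have been raised.

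In this paper we show that, apart from finitely many points, $E(G)$ is a finite union of intervals whose endpoints are algebraic integers, and that this union contains every real conjugate of every endpoint. We also identify the points that may be added or removed. We then prove that the resulting condition is sufficient for all sets that are not too small. For instance, $[-\sqrt2,10]$ and $[\sqrt[3]2,10]$ are exceptional sets, whereas $[\sqrt2,10]$ is not. A size hypothesis is unavoidable, because a non-empty exceptional set has measure greater than $1/5$.

The closest earlier inverse theorem is due to Estes [7]: every totally real algebraic integer is an eigenvalue of a graph (see also [1, 15]). Here one has to control the signs of all entries of $(A+cI)^{-1}\mathbf 1$ for all real $c$ simultaneously, and the algebraic integers involved need not be totally real.

## 2 Notation

Graphs are finite and simple. We write $\mathbf 1$ for the all-ones vector, $x>0$ for entrywise positivity, and $|X|$ for the Lebesgue measure of $X\subseteq\mathbb R$. The integer polynomials of degree less than $r$ form the group $\mathbb Z[c]_{<r}$. An algebraic integer is *totally real* if all its conjugates are real.

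We use *Boole's identity* [5]: if $h(y)=\sum_j\beta_j/(y-y_j)$ is a finite sum with $\beta_j\ge0$ and $y_j\in\mathbb R$, then
$$|\{h>t\}|=|\{h<-t\}|=t^{-1}\textstyle\sum_j\beta_j\qquad\text{for every }t>0. \tag{2}$$

A finite subset $\mathcal V$ of a finite-dimensional real vector space *surrounds* a symmetric tensor $H$ if $H$ is interior to the convex cone generated by the tensors $v\otimes v$, $v\in\mathcal V$. Equivalently, no non-zero quadratic form vanishes on $\mathcal V$, and $H=\sum_v\mu_v\,v\otimes v$ with every $\mu_v>0$. This property survives enlarging $\mathcal V$ and slightly perturbing $H$. If $\mathcal V$ and $H$ are rational, the $\mu_v$ can be chosen rational.

Every positive definite $H$ is surrounded by finitely many integer vectors. Indeed, place $H$ in the interior of a simplex with positive semidefinite vertices, write each vertex as a sum of tensors $v\otimes v$, approximate the vectors $v$ by rational ones, and clear denominators.

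For polynomials we identify $s\otimes s$ with $s(c)s(z)$. The *Bezoutian* of $m$ and $q$ is the symmetric tensor
$$\operatorname{Bez}(m,q)=\frac{m(c)q(z)-q(c)m(z)}{c-z}.$$

## 3 Exceptional Sets

An interior point $x$ of $\Delta_n$ is a KKT point of Program (1) exactly when $(A+cI)x$ is a multiple of $\mathbf 1$ [2, Proposition 2]. The following definition thus extends that of $E(G)$.

**Definition 1.** For a real symmetric matrix $M$, let $E(M)$ be the set of $c\in\mathbb R$ such that
$$(M+cI)x\in\mathbb R\mathbf 1 \tag{3}$$
has no solution $x>0$.

Integer matrices can be turned into graphs by the standard lifting used for eigenvalues, see [9].

**Lemma 1.** *For every symmetric integer matrix $M$ of order $n\ge2$, some connected graph $G$ satisfies $E(G)=E(M)$.*

*Proof.* Adding a multiple of $\mathbf 1\mathbf 1^\top$ does not change $E(M)$, so assume all entries $m_{ij}$ are at least $2$. Take an even $N>\max m_{ij}$ and the node set $\{1,\dots,n\}\times\mathbb Z_N$. Put an $m_{ii}$-regular graph on the $i$-th fibre. For $i<j$, join $(i,a)$ to $(j,b)$ when $b-a\in\{0,\dots,m_{ij}-1\}$.

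This graph is connected. The matrix $S$ whose columns are the indicators of the fibres satisfies $AS=SM$ and $S^\top A=MS^\top$. Hence $S$ and $S^\top$ carry positive solutions of Eq. (3) between $M$ and $A$. ∎

**Definition 2.** A set $E\subset\mathbb R$ is *admissible* if $E=K\setminus T$ with $K=K_0\cup Z$, where the following sets may be empty:

- (A1) $K_0$ is a finite union of disjoint compact intervals of positive length, and each of their endpoints is an algebraic integer whose real conjugates all lie in $K_0$;
- (A2) $Z$ is a finite set of real algebraic integers containing every real conjugate of each of its elements;
- (A3) $T$ is a finite set of totally real algebraic integers.

Given $G$, let $m$ be the monic polynomial of least degree with $m(-A)\mathbf 1=0$, and write $\deg m=r+1$, with $r=r(G)$. Up to signs, $m$ is the main polynomial of $G$ [14]. It has integer coefficients, being a monic rational divisor of $\det(cI+A)$. Set
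$$P(c,y)=\frac{m(c)-m(y)}{c-y},\qquad \mathbf p(c)=P(c,-A)\mathbf 1 .$$
Then $(A+cI)\mathbf p(c)=m(c)\mathbf 1$, and the entries $p_i$ of $\mathbf p$ are monic integer polynomials of degree $r$. By the minimality of $m$, we have $\mathbf p(c)\ne0$ for every complex $c$.

**Theorem 1.** *The set $E(G)$ is admissible for every graph $G$.*

*Proof.* Suppose $(A+cI)x=\lambda\mathbf 1$. Write $x=s(-A)\mathbf 1+v$, where $\deg s\le r$ and $v$ is orthogonal to every $A^k\mathbf 1$. Since $A$ is symmetric, $Av=-cv$ and $(c-y)s(y)-\lambda=-t\,m(y)$ for some $t\in\mathbb R$. Putting $y=c$ gives $\lambda=tm(c)$, so $x=t\,\mathbf p(c)+v$.

Let $K$ be the set of $c$ such that $p_i(c)p_j(c)\le0$ for some $i,j$. Then $E(G)\subseteq K$. Every element of $T=K\setminus E(G)$ requires $v\neq0$ and is therefore an eigenvalue of $-A$. This gives (A3).

Let $Z$ be the set of real roots of $\prod_ip_i$, which satisfies (A2), and let $K_0$ be the closure of $\bigcup_{i,j}\{p_ip_j<0\}$. Then $K=K_0\cup Z$. Each $p_ip_j$ is monic of even degree, so $K_0$ is a finite union of compact intervals of positive length. At an endpoint of a component of $K_0$, some $p_ip_j$ changes sign, and so has a root of odd multiplicity. Every real conjugate is a root of the same multiplicity, and hence lies in $K_0$. ∎

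For example, let $G$ be the cherry graph (the path on three nodes) together with an isolated node. Then $m=c^3-2c$. The polynomial $p_i$ is $c(c-1)$ at the leaves, $c(c-2)$ at the center, and $c^2-2$ at the isolated node. One finds
$$E(G)=[-\sqrt2,0]\cup[1,2].$$
The conjugate of the endpoint $-\sqrt2$ lies in the second interval.

## 4 The Measure of an Exceptional Set

Let $d_1,\dots,d_n$ be the degrees of $G$, with mean $\bar d$. Put $u_i=d_i-\bar d$ and $\sigma=\|u\|_2/\sqrt n$. Let $B=\Pi A\Pi$, where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.

For $y\perp\mathbf 1$, the vector $\mathbf 1+y$ solves Eq. (3) for $A$ exactly when $(B+cI)y=-u$. Thus, for all but finitely many $c$, the only solution whose entries sum to $n$ is
$$x(c)=\mathbf 1-(B+cI)^{-1}u. \tag{4}$$

**Theorem 2.** *If $G$ is not regular, then*
$$|E(G)|\ \ge\ (\sqrt2-1)\frac{\|u\|_2^2}{\|u\|_1}\ \ge\ (\sqrt2-1)\max\{\sigma,\tfrac12\}\ >\ \tfrac15 .$$

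*Proof.* Let $w\ge0$ be the positive or the negative part of $u$, whichever has the larger Euclidean norm. Put $\kappa=\|w\|_2^2\ge\|u\|_2^2/2$ and $s=w^\top\mathbf 1=\|u\|_1/2$. Then $w^\top u=\varepsilon\kappa$ with $\varepsilon=\pm1$. In the variable $y=\varepsilon c$, the spectral theorem gives
$$w^\top(B+cI)^{-1}u=\sum_k\frac{\beta_k}{y-y_k},\qquad \sum_k\beta_k=\kappa,\qquad\sum_k|\beta_k|\le\|w\|_2\|u\|_2\le\sqrt2\,\kappa .$$
Split this function as $h_+-h_-$ according to the signs of the $\beta_k$. The two parts have total residues $\kappa+\beta$ and $\beta$, where $\beta\le(\sqrt2-1)\kappa/2$.

Let $\tau=1/\sqrt2$. Wherever $h_+>(1+\tau)s$ and $h_-\le\tau s$, we have $w^\top x(c)<0$, so $x(c)$ is not positive. By Eq. (2),
$$|E(G)|\ge\frac{\kappa+\beta}{(1+\tau)s}-\frac{\beta}{\tau s}=\frac{\kappa-\sqrt2\beta}{(1+\tau)s}\ge(\sqrt2-1)\frac\kappa s .$$
This proves the first inequality. For the second, $\|u\|_1\le\sqrt n\|u\|_2$, and since degrees are integers,
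$$\|u\|_1\le\frac1n\sum_{i,j}|d_i-d_j|\le\frac1n\sum_{i,j}(d_i-d_j)^2=2\|u\|_2^2.\qquad∎$$

## 5 Rich Polynomials

To reverse Theorem 1, we will choose the polynomials $p_i$ first and build a graph afterwards. This requires many integer polynomials that agree in sign outside a prescribed set.

Let $U\subset\mathbb R$ be bounded and open, and let $q\in\mathbb Z[c]$ be monic of degree $r$, with distinct roots $a_1,\dots,a_r\in U$. Define
$$\mathcal S=\{s\in\mathbb Z[c]_{<r}:\ |s(c)|<|q(c)|\text{ for every }c\in\mathbb R\setminus U\}.$$
This set is finite, and $0\in\mathcal S=-\mathcal S$. For $\nu\in\mathbb R^r$, put
$$H_\nu=\sum_{i=1}^r\nu_i\frac{q(c)q(z)}{(c-a_i)(z-a_i)} .$$

**Definition 3.** The polynomial $q$ is *rich* for $U$ if:

- (R1) $\mathcal S$ generates the group $\mathbb Z[c]_{<r}$;
- (R2) $\mathcal S$ surrounds $H_\nu$ for some $\nu>0$.

**Proposition 1.** *For $k\in\mathbb Z$, the interval $(k-\sqrt5,k+\sqrt5)$ has a rich polynomial of every degree $r\ge1$.*

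*Proof.* By translation, assume $k=0$. Let $q_0=1$, $q_1=c$ and $q_{j+1}=cq_j-q_{j-1}$. These are the characteristic polynomials of paths, so $q=q_r$ has distinct roots in $(-2,2)$.

Let $\varphi=(1+\sqrt5)/2$. For $|c|\ge\sqrt5=\varphi+\varphi^{-1}$, induction gives $|q_{j+1}(c)|>\varphi|q_j(c)|$. Since $\varphi^{-1}+\varphi^{-2}=1$, the set $\mathcal S$ contains every $q_j$ with $j<r$ and every $q_j\pm q_l$ with $j<l<r$. This gives (R1).

No non-zero quadratic form vanishes on these polynomials, and their tensor squares sum to $H=(2r-1)\sum_{j<r}q_j\otimes q_j$. The vectors $(q_j(a_i))_{j<r}$ are orthogonal eigenvectors of the path. Hence $H(a_i,a_l)=0$ for $i\ne l$, and $H(a_i,a_i)>0$. Lagrange interpolation gives $H=H_\nu$ with $\nu>0$. ∎

When $U$ consists of many short intervals, we need a substitute for the polynomials $q_j$. The next proof adapts the duality between weak-type estimates and bounded Cauchy transforms found in [6]. A fixed point is needed because the functions to be bounded depend non-linearly on the unknown weights.

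**Lemma 2.** *Let $r\ge32$ and $\delta=100/r$. Let $a_1<\dots<a_r$ be real numbers with gaps at least $2\delta$. Put $q=\prod_i(c-a_i)$ and $F=\{c\in\mathbb R:|c-a_i|\ge\delta\text{ for all }i\}$. Then there exist $\nu>0$ and, for $0\le k<r$, numbers $h_k$ and monic real polynomials $\psi_k$ of degree $r-1-k$, such that:*

- *(a) $\sum_kh_k^2\,\psi_k\otimes\psi_k=H_\nu$;*
- *(b) $|\psi_k|\le\dfrac{2^k}{4h_k}|q|$ on $F$;*
- *(c) $h_k\ge4^k$.*

*Proof.* (a): Regard a positive probability vector $\nu$ as a measure on the points $a_i$. Let $\pi_0,\dots,\pi_{r-1}$ be its monic orthogonal polynomials, let $h_k$ be their norms, and set
$$\psi_k(c)=\frac{q(c)}{h_k^2}\sum_i\frac{\nu_i\pi_k(a_i)}{c-a_i}.$$
By orthogonality, $\psi_k/q=c^{-k-1}+O(c^{-k-2})$ at infinity, so $\psi_k$ is monic of the stated degree. The matrix $(\sqrt{\nu_i}\,\pi_k(a_i)/h_k)_{k,i}$ is orthogonal, which gives (a) for every such $\nu$.

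(b): Consider the $r\times r$ matrices with a single non-zero row, equal to $\pm\big(1/(c-a_i)\big)_i$ for some $c\in F$. Together with the zero matrix they form a compact set. Let $\mathcal C$ be its convex hull. For $\Xi=(\xi_{ki})\in\mathcal C$, put $\Gamma_i=\max_k|\xi_{ki}|\le1/\delta$. Let $t=2/25$.

We claim that $\Gamma_i>t$ for at most $r/2$ indices. Write $\xi_{ki}=g_k^+(a_i)-g_k^-(a_i)$, where each $g_k^\pm(a)$ is a finite sum of terms $\beta/(c-a)$ with $c\in F$ and $\beta\ge0$. The total weights $\beta_k^\pm$ of these $2r$ functions sum to at most $1$. Each function is monotone on each of the disjoint intervals $(a_i-\delta,a_i+\delta)$. So if $|g_k^\pm(a_i)|>t/2$, then $|g_k^\pm|>t/2$ on half of that interval. By Eq. (2), this happens for at most $4\beta_k^\pm/(t\delta)=\beta_k^\pm r/2$ indices. Summing proves the claim.

Define $\omega_i=t^2/\max\{t,\Gamma_i\}^2$ and $\nu_i=\omega_i/\sum_j\omega_j$. We have $r^{-2}\le\omega_i\le1$, and $\sum_j\omega_j\ge r/2$ by the claim. Hence
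$$r^{-3}\le\nu_i\le2/r,\qquad\sum_i\nu_i\Gamma_i^2\le2t^2. \tag{5}$$
Using the orthogonal polynomials of this $\nu$, let $Y(\Xi)$ be the matrix with entries $2^{-k}\nu_i\pi_k(a_i)/h_k$. It depends continuously on $\Xi$. The Cauchy-Schwarz inequality gives
$$\langle Y(\Xi),\Xi\rangle\le\sum_k2^{-k}\Big(\sum_i\nu_i\Gamma_i^2\Big)^{1/2}\le2\sqrt2\,t<\tfrac14 .$$
By Brouwer's theorem, the map sending $\Xi$ to the point of $\mathcal C$ nearest to $\Xi+Y(\Xi)$ has a fixed point $\Xi^*$. Then
$$\langle Y(\Xi^*),\Xi\rangle\le\langle Y(\Xi^*),\Xi^*\rangle<\tfrac14\qquad\text{for every }\Xi\in\mathcal C.$$
Take the $\nu$ associated with $\Xi^*$. Applying this inequality to the generators of $\mathcal C$ gives (b).

(c): We have $h_0=1$, so let $k\ge1$. For an integer $b\ge1$, at most $kb$ of the points $a_i$ satisfy $|\pi_k(a_i)|<k!\,(b\delta)^k$. Otherwise we could select such points $y_0<\dots<y_k$ with gaps at least $2b\delta$, and obtain
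$$1=\sum_{j=0}^k\frac{\pi_k(y_j)}{\prod_{l\ne j}(y_j-y_l)}<\sum_{j=0}^k\frac{k!\,(b\delta)^k}{j!\,(k-j)!\,(2b\delta)^k}=1 .$$
We combine this with Eq. (5) and $k!\ge \mathrm e\,(k/\mathrm e)^k$.

If $k\le r/4$, take $b=\lfloor r/(4k)\rfloor\ge r/(8k)$. The excluded points have mass at most $1/2$, so
$$h_k\ge2^{-1/2}\,k!\Big(\frac{100}{8k}\Big)^k\ge\Big(\frac{100}{8\mathrm e}\Big)^k .$$
If $k>r/4$, take $b=1$. At least one point is not excluded, and $2^k\ge2^{r/4}\ge r^{3/2}$, so
$$h_k\ge r^{-3/2}\,k!\Big(\frac{100}{4k}\Big)^k\ge\Big(\frac{100}{8\mathrm e}\Big)^k .$$
Finally, $100/(8\mathrm e)>4$. ∎

We now round coefficients one at a time, as is customary in constructions of algebraic integers with prescribed conjugates; see Robinson [13], and Smith [16] for recent developments. To control second moments we use random rounding with constant variance, known in signal processing as triangular dither.

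**Proposition 2.** *A finite union $U$ of bounded open intervals with $|U|>400$ has a rich polynomial of every sufficiently large degree $r$.*

*Proof.* For large $r$ and $\delta=100/r$, the set $U$ contains $r$ disjoint open intervals of length $4\delta$. Apply Lemma 2 to their centers $a_i^0$, obtaining $q^0$ and $\psi_k^0$. Choose $\theta_0,\theta_1,\ldots\in[-\frac12,\frac12]$ successively so that $q=q^0+\sum_k\theta_k\psi_k^0$ has integer coefficients.

By (b) and (c), $|q-q^0|<|q^0|$ at the points $a_i^0\pm\delta$. Hence $q$ has a root $a_i\in(a_i^0-\delta,a_i^0+\delta)$ for each $i$. These roots have gaps at least $2\delta$, and $(a_i-\delta,a_i+\delta)\subset U$. Apply Lemma 2 again, now to the $a_i$, and note that $\mathbb R\setminus U\subseteq F$.

Round a real number $l+y$, with $l\in\mathbb Z$ and $|y|\le\frac12$, to $l-1$, $l$ or $l+1$ with respective probabilities
$$\tfrac12(\tfrac12-y)^2,\qquad\tfrac34-y^2,\qquad\tfrac12(\tfrac12+y)^2 .$$
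The error has mean $0$, variance $\frac14$ and absolute value at most $\frac32$.

For $0\le j<r$, put $N_j=\lceil h_j/2^j\rceil\le2h_j/2^j$ and define a random integer polynomial
$$s_j=N_j\psi_j+\sum_{k>j}\theta_k\psi_k .$$
Here, for $k=j+1,j+2,\dots$ in turn, $\theta_k$ is the error made in rounding the coefficient of $c^{r-1-k}$ in the preceding partial sum. On $F$,
$$|s_j/q|\le\tfrac12+\tfrac32\cdot\tfrac14\sum_{k\ge1}2^{-k}<1,$$
so $s_j\in\mathcal S$. Replacing $N_j$ by $1$ produces monic elements of $\mathcal S$ of every degree below $r$, which proves (R1).

Each $\theta_k$ has mean $0$ and variance $\frac14$ conditionally on the earlier ones. Therefore
$$\mathbb E[s_j\otimes s_j]=N_j^2\,\psi_j\otimes\psi_j+\tfrac14\sum_{k>j}\psi_k\otimes\psi_k .$$
Define $\mu_k$ recursively by $\mu_kN_k^2+\frac14\sum_{j<k}\mu_j=h_k^2$. Since $h_k\geq4^k$, induction gives $0<\mu_k\le4^k$. By (a), $\sum_j\mu_j\mathbb E[s_j\otimes s_j]=H_\nu$.

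For (R2), it remains to show that a quadratic form $\Phi$ vanishing on all values of all the $s_j$ is zero. Let $X_j=\operatorname{span}(\psi_k:k\ge j)$, so that $X_r=0$. If $\Phi$ vanishes on $X_{j+1}$, then it is affine on $N_j\psi_j+X_{j+1}$. The values of $s_j$ affinely span this set, because their covariance is non-degenerate on $X_{j+1}$. Hence $\Phi$ vanishes on this set, and by homogeneity on $X_j$. Downward induction gives $\Phi=0$. ∎

## 6 Realization of Admissible Sets

We first show that (A1) and (A2) suffice to describe $K$ by the signs of monic integer polynomials.

**Lemma 3.** *Let $K=K_0\cup Z$ satisfy (A1) and (A2), and let $r$ be sufficiently large. Let $q\in\mathbb Z[c]$ be monic of degree $r$, with all its roots in $\operatorname{int}K_0$. Then there is a finite set $\mathcal P\ni q$ of monic integer polynomials of degree $r$ such that*
$$K=\{c:\ p(c)\tilde p(c)\le0\text{ for some }p,\tilde p\in\mathcal P\}.$$

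*Proof.* Let $f$ be the product of the distinct minimal polynomials of the endpoints of $K_0$, and let $h$ be the corresponding product for $Z$. The real roots of $f$ lie in $K_0$, and the real roots of $h$ form $Z$.

Fix $y\in\operatorname{int}K_0$ and a sign $\varepsilon$. Choose $\rho_0\in\mathbb Z[c]$ with positive leading coefficient and only rational roots, all in $\operatorname{int}K_0\setminus\{y\}$, as follows. Place at most one root in each component of $K_0$, so that $fq\rho_0$ has an even number of roots there, counted with multiplicity. If necessary, add two roots in the component of $y$, one on each side of $y$, so that $\varepsilon\rho_0(y)>0$.

Then $fq\rho_0>0$ outside $K_0$, so this polynomial has even degree. Put $D=r-\deg f-2\deg h$. The number $D-\deg\rho_0$ is even, and it is positive once $r$ exceeds a bound depending only on $K_0$ and $Z$. Hence $c^D/\rho_0$ is bounded below on the closed set $(\mathbb R\setminus\operatorname{int}K_0)\cup\{y\}$. For a large integer $N$, the monic polynomial $\rho=c^D+N\rho_0$ has the sign of $\rho_0$ on that set.

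Put $p_{y,\varepsilon}=fh^2\rho$. It vanishes on $Z$, and $p_{y,\varepsilon}\,q>0$ outside $K$. At each endpoint of $K_0$ the polynomial $fq\rho$ has a simple root, so $p_{y,\varepsilon}\,q\le0$ on a neighborhood of that endpoint in $K_0$. Moreover, $p_{y,+}\,p_{y,-}\le0$ near $y$. By compactness of $K_0$, finitely many of these polynomials, together with $q$, suffice. ∎

The next proof uses the classical fact that Bezoutians symmetrize companion matrices.

**Theorem 3.** *Suppose an admissible set $E$ contains an open set $U$ that has rich polynomials of arbitrarily large degree. Then $E=E(G)$ for some connected graph $G$.*

*Proof.* Write $E=K\setminus T$ as in Definition 2. Then $U\subseteq\operatorname{int}K_0$ and $U\cap T=\emptyset$. Adding to $T$ an integer outside $K$, we may assume $T\neq\emptyset$. Let $g$ be the product of the distinct minimal polynomials of the elements of $T$. It has $d=\deg g$ distinct real roots. Fix a rich polynomial $q$ of large degree $r$, and take $\mathcal P$ from Lemma 3.

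We construct a symmetric integer matrix whose rows are labeled by elements of
$$\Lambda=\mathbb Z[c]_{<r+1}\oplus\mathbb Z[c]_{<d}.$$

*Step 1: a surrounding set of labels.* The tensor
$$\operatorname{Bez}(g,g')=\sum_{g(\theta)=0}\frac{g(c)g(z)}{(c-\theta)(z-\theta)}$$
is positive definite. It is therefore surrounded by a finite set $\mathcal L=-\mathcal L\subset\mathbb Z[c]_{<d}$, which we take to contain $0,1,c,\dots,c^{d-1}$. Let
$$\mathcal V_0=\{(q+s,\ell):s\in\mathcal S,\ \ell\in\mathcal L\}.$$
By (R1), this set generates $\Lambda$.

Choose positive probability weights on $\mathcal S$ and on $\mathcal L$, invariant under change of sign, with second moments $H_\nu$ and $\kappa\operatorname{Bez}(g,g')$ for some $\nu>0$ and $\kappa>0$. Put $s_*=\sum_i\nu_i\,q/(c-a_i)$ and $m_0=cq-s_*$. Direct expansion gives $q\otimes q+H_\nu=\operatorname{Bez}(m_0,q)$. The product weights on $\mathcal V_0$ thus have second moment
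$$H_0=\operatorname{Bez}(m_0,q)\oplus\kappa\operatorname{Bez}(g,g').$$

A polynomial function of degree at most $2$ that vanishes on $\mathcal S$ is zero, because $0\in\mathcal S=-\mathcal S$ forces its homogeneous parts to vanish there separately. The same holds for $\mathcal L$. Hence a quadratic form vanishing on $\mathcal V_0$ vanishes at all real pairs $(p,\ell)$ with $p$ monic of degree $r$, and so is zero. Thus $\mathcal V_0$ surrounds $H_0$.

*Step 2: labels that determine $E$.* Since $T\cap U=\emptyset$, for small $\eta>0$ every $(p,\ell)\in\mathcal V_0$ satisfies
$$p(\theta)/q(\theta)+\eta\,\ell(\theta)>0\qquad\text{for every }\theta\in T. \tag{6}$$
By interpolation, rational approximation and scaling, there is $\ell_*\in\mathbb Z[c]_{<d}$ that is positive on $T$ and negative at the other roots of $g$. Let $\mathcal V$ consist of $\mathcal V_0$ and the pairs $(p,L)$ and $(p,L\ell_*)$ for $p\in\mathcal P$. Here the positive integer $L$ is so large that Eq. (6) holds on all of $\mathcal V$. The set $\mathcal V$ still surrounds $H_0$.

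*Step 3: multiplicities.* For a positive integer $N$, put $m=(c+N)q\in\mathbb Z[c]$ and $\tilde q=q+s_*/N$. Since $m=m_0+N\tilde q$,
$$\operatorname{Bez}(m,\tilde q)=\operatorname{Bez}(m_0,\tilde q)\longrightarrow\operatorname{Bez}(m_0,q)\qquad\text{as }N\to\infty .$$
Fix a large $N$, and then replace $\tilde q$ and $\kappa$ by close rational approximations. Now $\mathcal V$ surrounds the rational tensor
$$H=\operatorname{Bez}(m,\tilde q)\oplus\kappa\operatorname{Bez}(g,g').$$
Clearing denominators, we obtain a list $v_i=(p_i,\ell_i)$, $1\le i\le n$, of elements of $\mathcal V$, in which every element appears at least once and $\sum_iv_i\otimes v_i$ is a positive multiple of $H$.

*Step 4: the matrix.* Identify $\Lambda$ with $\mathbb Z[c]/(m)\oplus\mathbb Z[c]/(g)$. In the monomial basis, multiplication by $c$ is an integer matrix $C$, and $H$ is a symmetric matrix. The polynomial $(c-z)\operatorname{Bez}(m,\tilde q)$ vanishes modulo $m(c)$ and $m(z)$, and the same holds for the block of $g$. This says that $CH=HC^\top$.

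Let $W$ have rows $v_i^\top$, and put $Y=-WC^\top$. Since $W^\top W$ is a multiple of $H$, the matrix $W^\top Y$ is symmetric. Since the $v_i$ generate $\Lambda$, some integer matrix $R$ satisfies $RW=I$. Then
$$M_0=YR+R^\top Y^\top-R^\top(W^\top Y)R$$
is a symmetric integer matrix with $M_0W=Y$.

The column space $X$ of $W$ is invariant under $M_0$, and so is $X^\perp$. Also $\mathbf 1\in X$, because the $p_i$ are monic. The orthogonal projection onto $X^\perp$ is rational. Adding a suitable large multiple of it to $M_0$, we obtain a symmetric integer matrix $M$ such that $MW=Y$ and $M+\gamma I$ is invertible on $X^\perp$ for every $\gamma\in K$.

*Step 5: the solutions.* Fix a parameter value $\gamma\in\mathbb R$. The vectors of $X$ have the form $x_i=\xi(v_i)$, where $\xi$ is a real linear functional, and they satisfy
$$\big((M+\gamma I)x\big)_i=\xi\big((\gamma I-C)v_i\big).$$
The right-hand side equals $m(\gamma)$ if $\xi(p,\ell)=p(\gamma)$. It equals $0$ if $\xi(p,\ell)=\ell(\gamma)$ and $g(\gamma)=0$. Hence Eq. (3) at $c=\gamma$ has the solutions
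$$x_i=t\,p_i(\gamma)+t'\ell_i(\gamma),\qquad t,t'\in\mathbb R,\quad t'g(\gamma)=0. \tag{7}$$

For $\gamma\in K$ there are no others. Indeed, any solution then lies in $X$. As the $v_i$ span, $\xi\circ(\gamma I-C)$ is a multiple of the functional giving the coefficient of $c^r$ in $p$. So $\xi$ vanishes on $((\gamma-c)s,0)$ whenever $\deg s<r$, and on $(0,(\gamma-c)\ell\bmod g)$ for every $\ell$. On the first summand, $\xi$ is therefore a multiple of evaluation at $\gamma$. On the second, it is such a multiple if $g(\gamma)=0$, and zero otherwise.

*Step 6: the exceptional set.* If $\gamma\notin K$, every $p_i(\gamma)$ has the sign of $q(\gamma)\ne0$, so Eq. (7) contains a positive vector. If $\gamma\in T$, it contains one by Eq. (6).

Suppose $\gamma\in K\setminus T$ and the vector in Eq. (7) is positive. By Lemma 3, $t\,p(\gamma)\le0$ for some $p\in\mathcal P$. The label $(p,L)$ then forces $t'>0$. Consequently $g(\gamma)=0$, and so $\ell_*(\gamma)<0$. The entry with label $(p,L\ell_*)$ is then negative, a contradiction.

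Thus $E(M)=E$, and Lemma 1 completes the proof. ∎

We can now state the main result.

**Theorem 4.** *Suppose $E\subset\mathbb R$ contains an interval of length $6$ or has measure greater than $400$. Then $E$ is the exceptional set of a graph if and only if $E$ is admissible. In that case the graph can be chosen connected.*

*Proof.* Necessity is Theorem 1. An interval of length $6>1+2\sqrt5$ contains $(k-\sqrt5,k+\sqrt5)$ for some integer $k$, so Proposition 1 applies. If $E$ is admissible and $|E|>400$, then Proposition 2 applies to $U=\operatorname{int}K_0\setminus T$. In both cases Theorem 3 provides the graph. ∎

Theorem 2 already shows that the size hypothesis cannot be dropped. A stronger limitation follows from Fekete's theorem [8]: on every compact interval of length less than $4$, some monic integer polynomial has maximum modulus less than $1$.

**Theorem 5.** *For every $0<b<4$, some admissible set of measure greater than $b$ is not an exceptional set.*

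*Proof.* Take a compact interval $J_0$ with $b<|J_0|<4$ and a monic $w\in\mathbb Z[c]$ with $\rho=\max_{J_0}|w|<1$. Let $J\subset J_0$ be a finite union of closed intervals, with $|J|>b$, containing no root of $w$. We claim that $r(G)$ is bounded over the graphs with $E(G)\subseteq J$.

For such a graph, take $\mathbf p$ from Sect. 3 and put $q=\frac1n\sum_ip_i$. Then $\mathbf p/q$ is the rational function $x(c)$ of Eq. (4). Since $\mathbf p$ never vanishes, the roots of $q$ are exactly the poles of $x$, and so are real. Near a pole the norm of $x(c)$ tends to infinity while its entries sum to $n$, so $x(c)$ is not positive. Hence all roots of $q$ lie in $J$.

Theorem 2 gives $\sigma<10$. By the spectral theorem,
$$\frac1n\sum_i|x_i(c)-1|^2\le\frac{100}{\operatorname{dist}(c,J)^2}\qquad\text{for every }c\in\mathbb C\setminus J .$$
Integrating with respect to area, we find a node $i$ with
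$$\iint_{\mathbb C}|x_i(c)-1|^2\,\frac{\operatorname{dist}(c,J)^2}{(1+|c|^2)^2}\le100\pi .$$
Select one such function $x_i$ for each graph. By the mean value inequality, and the maximum principle near $\infty$, these functions are locally uniformly bounded on the connected domain $\Omega=(\mathbb C\cup\{\infty\})\setminus J$.

Suppose $r\to\infty$ along a sequence of graphs. By Montel's theorem we may assume that the selected functions converge on $\Omega$. The limit is non-zero, since $x_i(\infty)=1$. By Hurwitz's theorem, the roots of $w$ have bounded multiplicity as zeros of $x_i$, and hence of $p_i$.

Passing to a subsequence, write $p_i=v\tilde p$, where $v$ is a fixed monic integer polynomial whose roots are roots of $w$, and $\tilde p\in\mathbb Z[c]$ is coprime to $w$. The functions $\tilde p/q=x_i/v$ are holomorphic on $\Omega$. The maximum principle on small circles bounds them uniformly at the roots of $w$. So, for a constant $C_0$ and with roots counted with multiplicity,
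$$1\le|\operatorname{Res}(w,\tilde p)|=\prod_{w(\theta)=0}|\tilde p(\theta)|\le C_0\prod_{w(\theta)=0}|q(\theta)|=C_0\prod_{q(a)=0}|w(a)|\le C_0\,\rho^{\,r}.$$
This is impossible for large $r$, which proves the claim.

Let $k\ge3$ be an odd integer larger than the bound on $r(G)$. The numbers $j+l\,2^{1/k}$, with $j,l\in\mathbb Z$ and $l\ne0$, are dense in $\mathbb R$. Each is an algebraic integer of degree $k$ with no other real conjugate. Shrink the components of $J$ slightly so that their endpoints are of this form. The resulting set is admissible and has measure greater than $b$. If it were $E(G)$, each endpoint would be a root of some $p_i$, although $\deg p_i=r(G)<k$. ∎

## 7 Application to Varying Parameters

The generalized KKT points of Program (1) are the stationary points of the replicator dynamics with payoff matrix $A+cI$ [2, Theorem 6]. The following consequences thus also describe when a stationary point with a given support exists during annealing.

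**Corollary 1.** *Let $J$ be a bounded interval and let $X\subseteq J$. Then $X=E(G)\cap J$ for some graph $G$ if and only if $X=E\cap J$ for some admissible set $E$.*

*Proof.* Necessity is Theorem 1. For sufficiency, apply Theorem 4 to $E\cup[k,k+6]$ for a large integer $k$. ∎

In particular, the interior KKT point can disappear and reappear arbitrarily many times. The boundary points of exceptional sets are exactly the real algebraic integers. The isolated points of their complements are exactly the totally real ones.

**Corollary 2.** *Let $\beta-\alpha\ge6$. Then $[\alpha,\beta]$ is an exceptional set if and only if $\alpha$ and $\beta$ are algebraic integers whose real conjugates all lie in $[\alpha,\beta]$.*

*Proof.* In Definition 2, $K_0$ is necessarily the closure of the interior of $E$. Apply Theorem 4. ∎

By [2, Proposition 5], a graph is regular as soon as one interior point is a KKT point for two values of $c$. If the point may depend on $c$, far more values are needed.

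**Corollary 3.** *Let $F\subseteq\mathbb R$ be closed, and consider the graphs for which Program (1) has an interior KKT point for every $c\in F$.*

- *(a) If $|\mathbb R\setminus F|\le1/5$, all these graphs are regular.*
- *(b) If $|\mathbb R\setminus F|>400$, one of them is connected and not regular.*

*Proof.* Part (a) follows from Theorem 2. For (b), the open set $\mathbb R\setminus F$ contains a finite union of disjoint compact intervals of total length greater than $400$, with endpoints in the dense ring $\mathbb Z[\sqrt[3]2]$. Elements of this ring have no other real conjugates, so the union is admissible. Theorem 4 gives a connected graph with this exceptional set. The graph is not regular, because the set is not empty. ∎

## 8 Conclusion

We characterized the sets of parameters for which the Motzkin-Straus program has no interior KKT point, both within any bounded range and, for sets that are not too small, on the whole line. We also showed that every non-regular graph excludes a set of parameters whose measure is bounded below by an absolute constant.

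The global characterization leaves open the admissible sets of measure between $1/5$ and $400$ that contain no interval of length $6$. Theorem 5 shows that further obstructions occur among them, and that the best measure threshold in Theorem 4 lies between $4$ and $400$. The infimum of $|E(G)|$ over non-regular graphs is also undetermined: it is at least $(\sqrt2-1)/2$, and the cherry graph shows that it is at most $1$. Finally, we have not estimated the order of the graphs constructed here, and it would be interesting to know how many components $E(G)$ can have when $G$ has $n$ nodes.
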